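# Robust Subspace Tracking Without Storing the Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust subspace tracking (ST), each frame of a stream in $\mathbb R^n$ is the sum of a vector from a slowly changing $r$-dimensional subspace, an $s$-sparse outlier vector, and small noise. The best known trackers store the subspace, and so need at least $nr$ memory and $nr$ operations per frame. We ask what is needed when the goal is to find and remove the outliers. Without noise, we show that $\tilde\Theta(sr)$ bits of memory are necessary and sufficient for high accuracy. Under the usual bound $s=O(n/r)$, our tracker takes $\tilde O(n)$ operations per frame, whatever the rank. It finds every outlier support exactly and immediately, from $\tilde O(s+r)$ fixed linear measurements of the frame, and it adapts to a subspace change within $\tilde O(r)$ frames. Noise of effective dimension $r_v\le r$ adds $\tilde O(rr_v)$ to the memory and the time.

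A second contribution is a one-pass method that applies an approximate PCA projector to given vectors, using memory only logarithmically larger than those vectors. Its error is of the same order as the standard bound for the SVD, even when the noise depends arbitrarily on the data.

## I. Introduction

Robust PCA splits a data matrix into a low-rank part and a sparse part [2]. Robust ST is its online form: the columns arrive one at a time, and their subspace may change [3], [4]. In video, the two parts are the background and the foreground.

Narayanamurthy and Vaswani [1] proved that their algorithm NORST recovers every outlier support exactly and follows a subspace change to accuracy $\varepsilon$ within $O(r\log n\log(1/\varepsilon))$ frames. It tolerates an outlier fraction of order $1/r$ in each frame and a constant fraction in each coordinate. It uses $O(nr\log n)$ memory and $O(nr\log(1/\varepsilon))$ time per frame. In [1], this memory is called nearly optimal because a basis has $nr$ entries, and this time is called fast because it matches ordinary PCA.

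In many applications, however, the desired outputs are the foreground and the cleaned frame, and the basis is only working state. *How much does a tracker have to remember about the subspace in order to remove the outliers?* Any $s$ coordinates may be hit next, so it might seem to need all $n$ rows of the basis. We show that the equivalent of about $s$ rows is enough, and that this information can be learned and updated without ever forming the basis.

*Contributions.* (1) We give a tracker and a matching memory lower bound. For noise-free data with $s=O(n/r)$, the comparison is as follows.

| | Memory | Time per frame | Delay |
|---|---|---|---|
| NORST [1] | $\tilde O(nr)$ | $\tilde O(nr)$ | $\tilde O(r)$ |
| Theorem 3.4 | $\tilde O(sr)$ | $\tilde O(n)$ | $\tilde O(r)$ |
| Necessary | $\Omega(sr)$ (Theorem 3.5) | $\Omega(n)$ (reading the frame) | |

Up to logarithms, the memory falls by a factor $n/s\ge cr$ and the time by a factor $r$. (2) We prove a deterministic guarantee for sketching the PCA projector in one pass (Theorem 2.2). It replaces the SVD in the subspace update step.

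*Organization.* Sec. II gives the PCA result, and Sec. III gives the tracker and its guarantees. Sec. IV discusses related work and Sec. V gives extensions. Sec. VI proves the main lemmas. The appendices complete the proofs.

### A. Notation

We write $M'$ for the transpose, $M^\dagger$ for the pseudoinverse, $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, and $M_T$ for the columns indexed by $T$. A basis matrix has orthonormal columns, and $\mathrm{SE}(P_1,P_2)=\|(I-P_1P_1')P_2\|$. The restricted isometry constant is $\delta_p(A)=\max_{|T|\le p}\|A_T'A_T-I\|$. The map $H_s$ keeps the $s$ entries of largest magnitude.

The letters $C,c$ denote numerical constants that may change between uses. The notation $\tilde O$ treats the parameters $\mu,f$ below as constants. It hides powers of the logarithms of $n$, the stream length $d$, $1/\varepsilon$ and the dynamic range of the outliers.

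### B. The role of the PCA result in the analysis of robust ST

Suppose first that the subspace $P$ is known. Let $S$ be a fast random sketch with $m=\tilde O(r+s)$ rows, let $\Pi$ project orthogonally to $\mathrm{span}(SP)$, and let $G$ be Gaussian with $k=\tilde O(s)$ rows. Then $G\Pi S$ annihilates the subspace and nearly preserves the norm of every sparse vector. Its rows act as parity checks, and storing $G\Pi$ takes $km$ numbers.

The difficulty is to learn $G\Pi$ from corrupted frames. Three issues arise.

1. When $s\ll r$, even a basis of the sketched subspace is too large to store.
2. Multiplying $G$ by factors $I-\eta\hat\Sigma$, with $\hat\Sigma$ the covariance of successive batches, takes little memory. But enough such factors to remove the subspace can also shrink the directions of recurring outliers by a power of $r$. We use a recursive majority of such products, which removes the subspace and preserves the other directions.
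3. A short Gaussian matrix does not preserve spectral norms. The relevant norm is
$$\|M\|_{(k)}:=\|M\|+\|M\|_F/\sqrt k .$$

The subspace error contracts in this norm. The spectral part contracts because the outlier support moves, as in [1]. The Frobenius part contracts because each cleaning error has at most $s\ll k$ nonzero entries.

## II. Sketching the PCA Projector in One Pass

### A. Problem setting

Vectors $z_t=Qc_t+w_t\in\mathbb R^m$ arrive in batches of length $\alpha$, where $Q$ is an unknown $m\times r$ basis matrix. Given a $k\times m$ matrix $G$, we want to approximate $G\Pi$, where $\Pi=I-QQ'$. Nothing in this section is random.

**Assumption 2.1.** For known numbers $0<\lambda^-\le\lambda^+$, every batch satisfies
$$\tfrac14\lambda^-I\preceq\tfrac1\alpha\sum_tc_tc_t'\preceq4\lambda^+I .$$

Put $f=\lambda^+/\lambda^-$. With $N=[w_t]$ denoting the noise matrix of a batch, define
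$$\nu=\max_{\text{batches}}\frac{\|N\|}{\sqrt{\alpha\lambda^-}},\qquad \nu_F=\max_{\text{batches}}\frac{\|N\|_F}{\sqrt{\alpha\lambda^-}} .$$

### B. The majority filter and its guarantee

For batch $u$, let $B_u=\sum_tz_tz_t'/(9\alpha\lambda^+)$. A *level-0 filter* is the product $(I-B_1)\cdots(I-B_U)$ over $U=\lceil250f\rceil$ consecutive batches. Define
$$\mathrm{Maj}(X_1,X_2,X_3)=X_1X_2+X_2X_3+X_1X_3-2X_1X_2X_3 .$$
A *level-$(i+1)$ filter* is $\mathrm{Maj}(F_1F_2,\,F,\,F_3F_4)$. Here $F_1,F_2,F,F_3,F_4$ are built from five consecutive segments of the stream, in that order. The filter $F$ has level 0 and the other four have level $i$.

**Theorem 2.2.** Let $0<\theta\le1/2$. Let $h\ge0$ be the least integer with $10^{-3\cdot2^h}\le\theta/\sqrt r$, and let $\Psi$ be the level-$h$ filter.

1. The filter uses $O(f\log^2(r/\theta))$ batches. For any $k\times m$ matrix $G$, the product $G\Psi$ can be computed in one pass, with $O((h+1)km)$ memory and $O(km)$ amortized operations per sample.
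2. If Assumption 2.1 holds and $\nu\le10^{-5}$, then
$$\|\Psi-\Pi\|\le44\nu+\theta,\qquad\|\Psi-\Pi\|_F\le44\nu_F+\theta .$$

The proof is in Appendix A. The permitted noise level and the constant 44 do not depend on $r$, $f$ or $\theta$. The batches may have different covariances, and $\nu_F$ need not be small.

If a batch fits in memory, one can use its top $r$ left singular vectors $\hat Q$ instead and take $\Psi=I-\hat Q\hat Q'$. Then $\|\Psi[z_t]\|=\sigma_{r+1}([z_t])\le\|N\|$, so $\|\Psi Q[c_t]\|\le2\|N\|$. Assumption 2.1 gives
$$\|\Psi-\Pi\|=\|\Psi Q\|\le4\nu. \tag{1}$$

## III. Robust Subspace Tracking by Parity Checks

### A. Problem setting and design constraints

We observe
$$y_t=\ell_t+x_t+v_t\in\mathbb R^n,\qquad t=1,\dots,d .$$
Here $\ell_t=P_ja_t$ for $t\in[t_j,t_{j+1})$, each $P_j$ is an $n\times r$ basis matrix, and $t_0=1$. The change times are unknown. The outlier vector $x_t$ has support $T_t$.

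At time $t$, the tracker must output the nonzero entries of an estimate $\hat x_t$. Subtracting them from the frame gives $\hat\ell_t=y_t-\hat x_t$. Past frames cannot be read again.

As in [1], an initial estimate $\hat P_0$ is supplied. We compress it once in preprocessing, whose cost is not counted, and then discard it. We write $P_{-1}=\hat P_0$. Sec. V-B gives an alternative that needs no initial estimate.

### B. Main idea

The tracker sees only the sketches $u_t=Sy_t$. A *check* is a matrix $\Phi$ with $\Phi S\ell_t\approx0$, so that $x_t$ can be found from $\Phi u_t\approx\Phi Sx_t$ by sparse recovery.

Time is divided into epochs of $K$ rounds. Checks from earlier epochs find the supports, which requires only the coarse accuracy that slow change provides. Given the supports, each epoch learns a new check from scratch. Each round cleans its sketches with the previous round's check and learns a better check from them.

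An epoch that contains a change may produce a useless check. We therefore decode with the checks from the last three epochs and take a median.

### C. Assumptions

Fix an accuracy $0<\varepsilon\le0.01$ and a sufficiently small numerical constant $c_1$. The model parameters below are known to the tracker.

**Assumption 3.1 (Statistical model).** The subspaces, change times and supports are deterministic. The stream is independent of the tracker's random choices. Each pair $(a_t,v_t)$ is independent of $(a_i,v_i,x_i)_{i<t}$. With $\Sigma_t=\mathbb E[v_tv_t']$, $\mu\ge1$ and an integer $1\le r_v\le r$,
$$\lambda^-I\preceq\mathbb E[a_ta_t']\preceq\lambda^+I,\qquad\|a_t\|^2\le\mu r\lambda^+,$$
$$\|\Sigma_t\|\le\lambda_v,\qquad\|v_t\|^2\le r_v\lambda_v,\qquad\sqrt{\lambda_v/\lambda^-}\le c_1\varepsilon .$$

Set $f=\lambda^+/\lambda^-$, $b=c_1/f$ and $\alpha=\lceil C\mu r\log(nd)/b\rceil$.

**Assumption 3.2 (Denseness and moving outliers).** We have $|T_t|\le s$, where $s\ge1$. For all $j\ge0$ and $|T|\le3s$, we have $\|I_T'P_j\|\le0.01$. Each coordinate belongs to at most $b\alpha$ of any $\alpha$ consecutive supports.

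The bound on $\|I_T'P_j\|$ holds if $P_j$ is $\mu$-incoherent (its squared row norms are at most $\mu r/n$) and $s\le cn/(\mu r)$.

**Assumption 3.3 (Slow change).** We have $\mathrm{SE}(\hat P_0,P_0)\le1/4$, and $\mathrm{SE}(P_{j-1},P_j)\le\Delta$ for all $j\ge0$. Also $t_j-t_{j-1}\ge4\tau$ for every change time $t_j$, $j\ge1$, where $\tau$ is the epoch length. Finally, $\|x_t\|\le x_{\max}$, and every nonzero entry of $x_t$ has magnitude at least
$$x_{\min}\ge75\Big((\Delta+\varepsilon)\sqrt{\mu r\lambda^+}+\sqrt{r_v\lambda_v}\Big).$$

The epoch length, fixed in Sec. III-E, satisfies
$$\tau=\begin{cases}O(\alpha\log(1/\varepsilon))&\text{if }s+r_v\ge r,\\ O(f\alpha\log(1/\varepsilon)\log^2(r/\varepsilon))&\text{otherwise.}\end{cases}$$

One may always take $r_v=r$. With that choice and $d$ polynomial in $n$, these are the assumptions of [1] or weaker ones, up to numerical constants. The extra parameter $x_{\max}$ enters only through a logarithm.

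### D. Guarantees

For $t\in[t_j,t_{j+1})$, let $\Delta_t=\mathrm{SE}(P_{j-1},P_j)$ if $t<t_j+3\tau$, and let $\Delta_t=0$ otherwise.

**Theorem 3.4.** Under Assumptions 3.1–3.3, with probability at least $1-3n^{-10}$, the output of Algorithm 1 satisfies, at every time $t$,
$$\mathrm{supp}(\hat x_t)=T_t,\qquad\|\hat x_t-x_t\|\le36\big((\varepsilon+\Delta_t)\|\ell_t\|+\|v_t\|\big)+\varepsilon\sqrt{\lambda^-}. \tag{2}$$
The algorithm accesses each frame only through the same $\tilde O(r+s)$ linear measurements. It uses $\tilde O(r(s+r_v))$ words of memory and $\tilde O(n+r(s+r_v))$ amortized operations per frame.

The proof is in Sec. VI and Appendix B. The error of $\hat\ell_t$ exceeds that of $\hat x_t$ by at most $\|v_t\|$. Sec. V-C shows that $\tilde O(1)$ bits per stored word suffice.

Without noise we may take $r_v=1$. Whenever $r_v\le s$ and $s=O(n/r)$, the memory is $\tilde O(sr)$ and the time is $\tilde O(n)$. The next result shows that this memory cannot be improved beyond logarithms.

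**Theorem 3.5.** Let $n\ge Csr$, $0<\Delta\le1/4$ and $\Gamma:=\Delta\sqrt{s/n}/\varepsilon\ge100$. Fix a time $t^*$. Consider any tracker with unlimited computation and free access to $\hat P_0$, the true supports and a random string. Suppose that
$$\Pr\{\|\hat\ell_{t^*}-\ell_{t^*}\|\le\varepsilon\|\ell_{t^*}\|\}\ge2/3$$
on every noise-free stream that has a single 2-incoherent subspace and satisfies Assumptions 3.1–3.3 with $\mu=f=2$. Then the state carried from time $t^*-1$ to time $t^*$ needs at least $\frac16sr\log_2\Gamma$ bits.

The proof is in Appendix C. Some upper bound on $\varepsilon$ is natural here, since $s$ coordinates typically hold only about a fraction $s/n$ of a frame's energy.

### E. Algorithm details

Pad the frames with zeros so that $n\ge16$ is a power of two. Set
$$s_1=\lceil s/b\rceil,\qquad k=\lceil Cs_1\log(nd)\rceil+r_v,\qquad m=\lceil C(r+s_1\log(nd))\log^5n\rceil,$$
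$$K=\lceil\log_2(1/\varepsilon)\rceil,\qquad\theta=c_1\varepsilon,\qquad\zeta=c_1\varepsilon\sqrt{\lambda^-}.$$

The sketch is $S=m^{-1/2}R\mathcal HD$. Here $\mathcal H$ is the $\pm1$ Walsh–Hadamard matrix and $R$ selects $m$ independent uniform rows. The matrix $D$ is diagonal with $2p$-wise independent uniform signs, where $p=2\lceil C(r+s_1\log(nd))\rceil$. If $m\ge n$, take $S=I$ and $m=n$.

A round turns cleaned sketches $z_t$ into a check $G\Psi$ in one of two ways.

- *SVD mode* ($s+r_v\ge r$). The round is one batch. We take $G=I$ and $\Psi=I-\hat Q\hat Q'$ as in (1), and represent the check by $\hat Q$.
- *Filter mode* ($s+r_v<r$). We draw a fresh $k\times m$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries and compute $G\Psi$ by Theorem 2.2.

An epoch consists of $K$ rounds, and $\tau$ is its length. Both iterations below start at zero and run for $\lceil\log_2((x_{\max}+5\sqrt{\mu r\lambda^+})/\zeta)\rceil$ steps. Let $\Pi_j$ be the projector orthogonal to $\mathrm{span}(SP_j)$.

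> **Algorithm 1 (parity-check tracker).**
>
> Set all three *stored checks* to $G\Pi_{-1}$, with $G$ chosen as in a round. Set the *working check* to the identity. At each time $t$:
>
> 1. **Sketch.** Compute $u_t=Sy_t$.
> 2. **Decode.** For each stored check $\Phi$, put $A=\Phi S$ and iterate $x\leftarrow H_s(x+A'(\Phi u_t-Ax))$. Take the entrywise median of the three results, and keep the entries of magnitude above $x_{\min}/2$. Output this vector as $\hat x_t$.
> 3. **Clean.** Let $\Phi$ be the working check, $A=\Phi S$ and $T=\mathrm{supp}(\hat x_t)$. Iterate $x\leftarrow x+I_TI_T'A'(\Phi u_t-Ax)$ to get $\tilde x_t$. Pass $z_t=u_t-S\tilde x_t$ to the current round.
> 4. **Update.** At the end of a round, its output becomes the working check. At the end of an epoch, this output replaces the oldest stored check, and the working check is reset to the identity.

The matrices $A$, $\Psi$ and $I$ are never formed explicitly.

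## IV. Related Work

*Robust PCA and robust ST.* The alternation between sparse recovery and subspace updates comes from ReProCS [3], [4]. The observation that moving supports make the resulting data-dependent noise contract is taken from [1]. These trackers store an $n\times r$ basis, as do streaming PCA [7] and the missing-data tracker of [8].

Among batch methods, AltProj takes $\tilde O(nr^2)$ time per column [5], and gradient descent takes $\tilde O(nr)$ [6]. Subsampling finds the factors faster [6], but applying them to an arriving frame still costs $nr$.

NORST has smaller constants than our tracker, and it also reports change times. Our tracker, like the NORST-NoDet variant in [1], adapts without reporting them.

*Compressed data.* Correcting sparse errors through an annihilating matrix is classical; see [9] for the real-valued case. Background subtraction from sketches appears in [10], and a batch low-rank plus compressed-sparse model appears in [11]. Undersampled versions of ReProCS are proposed in [12] and analyzed in [13], and our SVD mode is close to them in design. Sketching also gives input-sparsity algorithms for ordinary low-rank approximation [14].

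The closest work on memory is that of Sharan, Gopalan and Wieder [15]. They approximate scalar PCA anomaly scores on average, in two passes and with space logarithmic in the dimension. They do not locate or correct corrupted entries. We know of no earlier result that determines the memory needed for robust ST, or that achieves nearly linear time per frame independently of the rank.

*Projection without PCA.* Frostig, Musco, Musco and Sidford [16] apply a PCA projector without computing components, by sharpening a soft projector with a polynomial. We use the same principle. Their method repeatedly solves accurate ridge regressions on one stored matrix. In Theorem 2.2, each batch is seen once and the factors neither agree nor commute.

Our level-0 filter is a least-mean-squares relative of the novelty filter [17]. The identity $\mathrm{Maj}(X,X,X)=3X^2-2X^3$ gives McWeeny's purification map [18], and the recursion resembles amplification by Boolean formulas [19]. The level-0 middle argument is what stops errors from growing with the depth. The lower bound uses the standard random-access-code argument [20].

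## V. Extensions: Subspace Output, Missing Data, Finite Precision

### A. Reporting the subspace

If the subspace itself is wanted, we can keep $\tilde O(nr)$ numbers and still save time. Take $r_v=r$, so that the algorithm runs in SVD mode. In the last round of each epoch, store $\tilde L=[y_t-\tilde x_t]$ and the top $r$ right singular vectors $V$ of $S\tilde L$.

**Corollary 5.1.** Under Assumptions 3.1–3.3, with probability at least $1-4n^{-10}$, every epoch contained in $[t_j,t_{j+1})$ yields an $r$-dimensional space $\mathrm{span}(\tilde LV)$ within subspace error $\varepsilon$ of $P_j$. Maintaining this factored estimate takes $\tilde O(n+r(s+r))$ time per frame.

*Proof.* Write $\tilde L=L+E$ with $L=[\ell_t]$. In the last round, the working check is $\varepsilon$-accurate (see the proof of Lemma 6.4). Lemma 6.3 bounds $\|SE\|$ by $2\cdot10^{-6}\varepsilon\sqrt{\alpha\lambda^-}$. Its proof, with the leading factor $S$ omitted, gives the same bound on $\|E\|$. Therefore
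$$\sigma_r(\tilde LV)\ge\frac{\sigma_r(S\tilde L)-\|SE\|}{1.01}-\|E\|\ge0.48\sqrt{\alpha\lambda^-}.$$
Since $\|(I-P_jP_j')\tilde LV\|\le\|E\|$, the claim follows. ∎

### B. Known supports

The learning steps use neither $\hat P_0$ nor slow change nor $x_{\min}$. Hence $\hat P_0$ is unnecessary if the supports are known during the first three epochs, for example if those frames contain no outliers.

For missing data, fill the missing entries with zeros and give their positions to step 3. Estimate those entries by running the same iteration with the final check of the preceding epoch. Under Assumptions 3.1 and 3.2 alone, Lemmas 6.2 and 6.4 and equation (6) give the error bound (2), with $\Delta_t=0$, for all $t\in[t_j+2\tau,t_{j+1})$. The subspace changes may be arbitrarily large, and the costs are as in Theorem 3.4.

### C. Finite precision

Choose units with $\lambda^-=1$. After each frame, round every stored real number to a multiple of $\xi$ and clip it to $[-1/\xi,1/\xi]$. Take $1/\xi$ to be a sufficiently large polynomial in $n$, $\tau$, $k$ and $1/\varepsilon$. Only change-free epochs need analysis.

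In filter mode, the computation in a round is linear in the stored matrices once the $z_t$ are given. Products of factors $I-B_u$ have norm at most 1, and all filters have norm at most $1.002$. A rounding error is thus amplified by at most a constant per level. The computed check $\Phi$ therefore satisfies
$$\|\Phi-G\Psi\|\le\tau C^{h+1}\sqrt{km}\,\xi,$$
where $\Psi$ is the exact filter of the actual $z_t$ and is still independent of $G$. The same norm bounds, with the Gaussian bound on $\|G\|$, show that clipping does not occur. In SVD mode, rounding adds at most $\zeta$ to each $z_t$ and $C\sqrt{mr}\,\xi$ to the check.

Since $\|S\|\le\sqrt n$, both modes give $\|(\Phi-G\Psi)S\|\le\varepsilon/1000$. The bounds used in Lemma 6.4 and Appendix B have room for this perturbation. The state between frames therefore takes $\tilde O(r(s+r_v))$ bits.

## VI. Proof of Correctness of the Tracker

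### A. Main lemmas

We analyze the *ideal run*, in which step 3 receives the true support. Appendix B shows that the actual run coincides with it. In this section, "whp" means with probability at least $1-(nd)^{-15}$.

**Lemma 6.1 (Sketch).** With probability at least $1-2n^{-10}$, the following hold.

- (a) $0.99\|w\|\le\|Sw\|\le1.01\|w\|$ for all $w\in\mathrm{span}(P_{j-1},P_j,I_T)$, all $j\ge0$ and all $|T|\le s_1$.
- (b) For all $t$, $\|S\Sigma_tS'\|\le3\lambda_v$ and $\mathrm{tr}(S\Sigma_tS')\le2r_v\lambda_v$. For every batch, $\|\sum_tS_{T_t}S_{T_t}'\|\le3b\alpha$.
- (c) $\|Sv_t\|\le1.01\|v_t\|$ for all $t$.

Parts (a) and (b) are properties of $S$ alone.

**Lemma 6.2 (Compressing a projector).** Fix the stream and a sketch satisfying Lemma 6.1. Fix $\Psi$ such that $\Psi=\Pi_{-1}$, or $\|\Psi-\Pi_j\|\le0.01$ for some $j\ge0$. Then, whp over $G$, the check $\Phi=G\Psi$ satisfies $\delta_{3s}(\Phi S)\le1/8$ and, for all $j$ and $t$,
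$$\|\Phi SP_j\|\le3\|\Psi-\Pi_j\|_{(k)},\qquad\|\Phi S\Sigma_t^{1/2}\|\le7\sqrt{\lambda_v}, \tag{3}$$
$$\|\Phi S\ell_t\|\le4\|\Psi S\ell_t\|,\qquad\|\Phi Sv_t\|\le5\|v_t\|. \tag{4}$$

Call a check *$q$-accurate for $P_j$* if $\delta_{3s}(\Phi S)\le1/4$, $\|\Phi SP_j\|\le q$, and the second bound in (3) holds for all $t$. By Lemma 6.1, the identity is 2-accurate and satisfies (4).

**Lemma 6.3 (One batch).** Consider a batch inside $[t_j,t_{j+1})$. Condition on all of the tracker's random choices and on the stream before the batch. Suppose that Lemma 6.1(a),(b) hold and that the working check $\Phi$ is $q$-accurate for $P_j$, with $q\le2$. Then the following implication holds whp.

If $\|Sv_t\|\le1.01\|v_t\|$ and $\|\Phi Sv_t\|\le5\|v_t\|$ throughout the batch, then the batch satisfies Assumption 2.1 with $Qc_t=S\ell_t$, and $N=[z_t-S\ell_t]$ satisfies
$$\|N\|_{(k)}\le10^{-6}(q+\varepsilon)\sqrt{\alpha\lambda^-}.$$

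In the ideal run, a round's matrix $\Psi$ is a function of the stream, $S$ and the Gaussian matrices of earlier rounds. Conditioning on these leaves that round's $G$ unchanged in distribution, so Lemma 6.2 applies.

Let $\mathcal E$ be the event that Lemma 6.1 holds and that no application of Lemma 6.2 or 6.3 fails when its hypotheses hold. There are at most $3d$ such applications, so $\Pr(\mathcal E)\ge1-3n^{-10}$.

**Lemma 6.4 (One epoch).** On $\mathcal E$, every epoch contained in $[t_j,t_{j+1})$ ends with a check $G\Psi$ that has $\|\Psi-\Pi_j\|\le\varepsilon$ and satisfies the conclusions of Lemma 6.2.

### B. Proof of the first two lemmas

We use three published facts.

**(F1)** For fixed $\delta\in(0,1)$, if $m\ge C\delta^{-2}g\log^4n$, then $\delta_g(m^{-1/2}R\mathcal H)\le\delta$ with probability at least $1-n^{-\log^3n}$ [21, Thm. 12.31].

**(F2)** Suppose $\delta_g(M)\le\delta/4$ with $g\ge40\log(4/\eta)$, and let $D$ have fully independent signs. Then each fixed unit vector $w$ satisfies $\big|\|MDw\|^2-1\big|\le\delta$ with probability at least $1-\eta$ [22, Thm. 3.1].

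**(F3)** For fixed $M$, the Gaussian matrix $G$ satisfies $\mathbb E\|GM\|\le\|M\|_{(k)}$ [23, Prop. 10.1]. Gaussian concentration then gives $\|GM\|\le2\|M\|_{(k)}$ with probability at least $1-e^{-k/2}$. Also, $G$ preserves norms within factors $1\pm0.01$ on a fixed subspace of dimension at most $ck$, with probability at least $1-2e^{-ck}$ [21, Ch. 9].

*Proof of Lemma 6.1.* Put $\delta=0.005$. By (F1), with probability at least $1-n^{-10}$, the matrix $m^{-1/2}R\mathcal H$ has restricted isometry constant at most $\delta/12$ at order $Cp\log n$. Fix such an $R$.

For a unit vector $w$, let $Y=\|Sw\|^2-1$, so that $|Y|\le n$. For fully independent signs, (F2) gives $\Pr\{|Y|>\delta/3\}\le(\delta/(3n))^p$. Hence $\mathbb EY^p\le2(\delta/3)^p$. Since $Y^p$ has degree $2p$ in the signs, this moment is the same under $2p$-wise independence. Therefore $\Pr\{|Y|>\delta\}\le2\cdot3^{-p}$.

Condition on the stream and consider three families of subspaces:

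- those listed in (a);
- the lines through the vectors $v_t$;
- the spans of consecutive blocks of $r_v$ eigenvectors of each $\Sigma_t$, in decreasing order of eigenvalue.

Take a $1/4$-net of the unit sphere of each subspace. Together these nets have at most $\exp(C(r+s_1\log(nd)))$ points. A quadratic form bounded by $\delta$ on such a net is bounded by $2\delta$ on the sphere. A union bound shows that, with probability at least $1-n^{-10}$, the sketch preserves norms within factors $1\pm0.01$ on all these subspaces. This proves (a) and (c).

For (b), let $M\succeq0$ have $\|M\|\le\beta$ and $\mathrm{tr}\,M\le g\beta$. Split its ordered eigenvectors into blocks of size $g$. The largest eigenvalue in a block is at most the average eigenvalue in the preceding block, so these largest eigenvalues sum to at most $2\beta$. If $S$ has norm at most $1.01$ on the span of each block, it follows that $\|SMS'\|\le3\beta$ and $\mathrm{tr}(SMS')\le2g\beta$.

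Apply this to $\Sigma_t$ with $(g,\beta)=(r_v,\lambda_v)$, and to the diagonal matrix $\sum_tI_{T_t}I_{T_t}'$ with $(g,\beta)=(s_1,b\alpha)$. ∎

*Proof of Lemma 6.2.* We have $\|\Pi_jSw\|=\min_a\|S(w-P_ja)\|$. For a $3s$-sparse unit vector $x$, Lemma 6.1(a) therefore gives
$$0.99\sqrt{1-\|P_j'x\|^2}\le\|\Pi_jSx\|\le1.01 .$$
Here $\|P_j'x\|\le0.01$ for $j\ge0$, and $\|P_{-1}'x\|\le0.26$. In both cases allowed by the lemma, $0.95\le\|\Psi Sx\|\le1.03$ and $\|\Psi\|\le1.01$.

Apply the embedding part of (F3) to the subspaces $\mathrm{span}(\Psi S_T)$ with $|T|\le3s$. Since $k\ge Cs\log(nd)$, a union bound gives $0.94\le\|\Phi Sx\|\le1.05$. Thus $\delta_{3s}(\Phi S)\le1/8$.

Next apply the norm bound in (F3) to $\Psi SP_j=(\Psi-\Pi_j)SP_j$, to $\Psi S\Sigma_t^{1/2}$, and to the vectors $\Psi S\ell_t$ and $\Psi Sv_t$. Since $k\ge r_v$, Lemma 6.1(b) gives $\|S\Sigma_t^{1/2}\|_{(k)}\le(\sqrt3+\sqrt2)\sqrt{\lambda_v}$. A vector satisfies $\|w\|_{(k)}\le2\|w\|$. These bounds yield (3) and (4).

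In SVD mode, $G=I$ satisfies both conclusions of (F3) trivially. ∎

### C. Proof of Lemmas 6.3 and 6.4

We use the following consequence of the matrix Chernoff inequality [24, Thm. 1.1]. Let $X$ be a sum of independent positive semidefinite matrices, each of dimension at most $n$ and norm at most $\rho$. With probability at least $1-(nd)^{-20}$,
$$\lambda_{\min}(X)\ge\tfrac12\lambda_{\min}(\mathbb EX)-C\rho\log(nd),\qquad\|X\|\le2\|\mathbb EX\|+C\rho\log(nd). \tag{5}$$

*Proof of Lemma 6.3.* Under the conditioning, $S$ and $\Phi$ are fixed, and the pairs $(a_t,v_t)$ in the batch are independent with their original distributions.

By (5) and the choice of $\alpha$, the eigenvalues of $\frac1\alpha\sum_ta_ta_t'$ lie in $[\lambda^-/3,3\lambda^+]$. Let $Q$ be a basis of $\mathrm{span}(SP_j)$ and put $c_t=Q'SP_ja_t$. The singular values of $Q'SP_j$ lie in $[0.99,1.01]$, so Assumption 2.1 holds.

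Put $A=\Phi S$ and $T=T_t$. We have $\|A_T^\dagger\|\le2$. The iteration in step 3 converges to $I_TA_T^\dagger\Phi u_t$, and each step reduces the distance by a factor of at least 4. Under the premise of the implication, this limit has norm at most $x_{\max}+5\sqrt{\mu r\lambda^+}$. Hence
$$\tilde x_t=x_t+I_TA_T^\dagger\Phi S(\ell_t+v_t)+e_t,\qquad\|e_t\|\le\zeta, \tag{6}$$
with $e_t$ supported on $T$. Consequently,
$$z_t-S\ell_t=Sv_t-S_TA_T^\dagger\Phi S(\ell_t+v_t)-Se_t. \tag{7}$$

Let $\bar v_t=v_t$ if the two inequalities in the premise hold at time $t$, and let $\bar v_t=0$ otherwise. This truncation preserves independence over time, and $\mathbb E[\bar v_t\bar v_t']\preceq\Sigma_t$. It suffices to bound the first two terms of (7) with $\bar v_t$ in place of $v_t$.

*Second term.* Put $\sigma=q\sqrt{\lambda^+}+\sqrt{\lambda_v}$ and $g_t=S_TA_T^\dagger\Phi S(\ell_t+\bar v_t)$. Since $\Phi$ is $q$-accurate,
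$$\mathbb E[g_tg_t']\preceq C\sigma^2S_{T_t}S_{T_t}',\qquad\|g_t\|^2\le C\mu r\sigma^2 .$$
By Lemma 6.1, the matrix $\sum_t\mathbb E[g_tg_t']$ has norm at most $Cb\alpha\sigma^2$. Its trace is at most $Cs\alpha\sigma^2\le Ckb\alpha\sigma^2$. Also $\mu r\log(nd)\le b\alpha$. Applying (5) to $\sum_tg_tg_t'$ and to $\sum_t\|g_t\|^2$ gives
$$\|[g_t]\|_{(k)}\le C\sigma\sqrt{b\alpha}.$$

*First term.* Lemma 6.1(b) and (5) give $\|[S\bar v_t]\|^2\le C\alpha\lambda_v$. Also $\|[S\bar v_t]\|_F^2\le2\alpha r_v\lambda_v\le2\alpha k\lambda_v$.

*Third term.* We have $\|[Se_t]\|_{(k)}\le2\|[Se_t]\|_F\le3\zeta\sqrt\alpha$.

Adding the three bounds,
$$\frac{\|N\|_{(k)}}{\sqrt{\alpha\lambda^-}}\le C\Big(\sqrt{bf}\,q+\sqrt{\lambda_v/\lambda^-}+\zeta/\sqrt{\lambda^-}\Big)\le C(\sqrt{c_1}\,q+2c_1\varepsilon).$$
The constant $C$ does not depend on $c_1$, so a small enough $c_1$ proves the lemma. ∎

*Proof of Lemma 6.4.* Suppose a round starts with a $q$-accurate working check that satisfies (4), where $q\le2$. Lemma 6.3 applies to each batch of the round. It gives
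$$\nu\le10^{-6}(q+\varepsilon)\le10^{-5},\qquad\nu_F/\sqrt k\le10^{-6}(q+\varepsilon).$$
In filter mode, Theorem 2.2 now yields
$$\|\Psi-\Pi_j\|_{(k)}\le88\cdot10^{-6}(q+\varepsilon)+2\theta\le(q+\varepsilon)/1000. \tag{8}$$
In SVD mode, the final bound in (8) follows from (1), because $\Psi-\Pi_j$ has rank at most $2r\le2k$.

The right side of (8) is below $0.01$. By Lemma 6.2, the next working check is $0.003(q+\varepsilon)$-accurate and satisfies (4).

The epoch starts with $q_0=2$. After $i$ rounds we may therefore take $q_i\le2(0.003)^i+\varepsilon/2$. In particular $q_{K-1}\le\varepsilon$, and (8) for the last round proves the claim. ∎

## VII. Conclusions and Future Directions

Removing sparse outliers from a changing subspace is cheaper than storing that subspace or projecting a frame onto it. Under the usual outlier bounds, and when $r_v\le s$, the optimal memory for high accuracy is $\tilde\Theta(sr)$ and the optimal time per frame is $\tilde\Theta(n)$.

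We do not know whether the term $rr_v$ is necessary when $r_v\gg s$, or whether the extra $\log^2(r/\varepsilon)$ factor in the delay of filter mode can be removed. The results are asymptotic. We have not optimized the constants or the logarithms, and we report no experiments.

## Appendix A: Proof of Theorem 2.2

A superscript $0$ denotes the same quantity computed with $w_t=0$. Let $\|\cdot\|_*$ be either the spectral or the Frobenius norm, and let $\nu_*$ be $\nu$ or $\nu_F$ accordingly.

*Noise-free filters.* Every noise-free filter has the form $\Pi+QJQ'$, because products and $\mathrm{Maj}$ act separately on $\mathrm{span}(Q)$ and its complement, and $\mathrm{Maj}(1,1,1)=1$.

On $\mathrm{span}(Q)$, the eigenvalues of $B_u^0$ lie in $[1/(36f),1]$. So at level 0 we have $\|J\|\le e^{-U/(36f)}\le\theta_0:=10^{-3}$. If $\|J\|\le\theta_i\le\theta_0$ at level $i$, then at level $i+1$,
$$\|J\|\le2\theta_0\theta_i^2+\theta_i^4+2\theta_0\theta_i^4\le\theta_i^2 .$$
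By the choice of $h$, this gives $\|\Psi^0-\Pi\|_*\le\sqrt r\,\theta_0^{2^h}\le\theta$.

*Perturbation at level 0.* Let $M_u$ be the data matrix of batch $u$ divided by $3\sqrt{\alpha\lambda^+}$, and put $E_u=M_u-M_u^0$. Then
$$0\preceq B_u=M_uM_u'\preceq I,\qquad\|E_u\|_*\le\frac{\nu_*}{3\sqrt f},\qquad B_u-B_u^0=M_uE_u'+E_u(M_u^0)' .$$
Let $L_u=\prod_{i<u}(I-B_i)$ and $R_u=\prod_{i>u}(I-B_i^0)$, with the factors in time order. Both have norm at most 1. Telescoping gives
$$F^0-F=\sum_u(L_uM_u)(E_u'R_u)+\sum_u(L_uE_u)\big((M_u^0)'R_u\big). \tag{9}$$
For $0\preceq B\preceq I$ we have $B\preceq I-(I-B)^2$. Hence
$$L_uB_uL_u'\preceq L_uL_u'-L_{u+1}L_{u+1}',\qquad R_u'B_u^0R_u\preceq R_u'R_u-R_{u-1}'R_{u-1}.$$
Summing over $u$ shows that the block row with blocks $L_uM_u$, and the block column with blocks $(M_u^0)'R_u$, each have spectral norm at most 1. Each sum in (9) therefore has norm at most $(\sum_u\|E_u\|_*^2)^{1/2}$. Thus
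$$\|F-F^0\|_*\le\frac{2\sqrt U}{3\sqrt f}\,\nu_*\le11\nu_*. \tag{10}$$

*Stability of the majority.* The derivative of $\mathrm{Maj}$ in the direction $(\dot X_1,\dot X_2,\dot X_3)$ is
$$\begin{aligned}&\dot X_1\big[X_2(I-X_3)+(I-X_2)X_3\big]+\big[X_1(I-X_2)+(I-X_1)X_2\big]\dot X_3\\&\qquad+X_1\dot X_2(I-X_3)+(I-X_1)\dot X_2X_3 .\end{aligned}$$
Consider the convex set on which $\|X_i-\Pi\|\le0.005$ for $i=1,2,3$. Since $\Pi(I-\Pi)=0$, both square brackets have norm at most $0.025$ there. For any two triples in this set, integrating along the segment between them gives
$$\|\mathrm{Maj}(X)-\mathrm{Maj}(X^0)\|_*\le0.025\big(\|X_1-X_1^0\|_*+\|X_3-X_3^0\|_*\big)+3\|X_2-X_2^0\|_*. \tag{11}$$

*Induction.* We claim that every filter is within $44\nu_*$ of its noise-free version, in both norms. Level 0 is covered by (10).

Assume the claim at level $i$. Since $\nu\le10^{-5}$, filters of levels $0$ and $i$ are within $0.002$ of $\Pi$ in spectral norm. So $F_1F_2$, $F$, $F_3F_4$ and their noise-free versions are all within $0.005$ of $\Pi$. Also $\|F_1F_2-F_1^0F_2^0\|_*\le89\nu_*$, and likewise for $F_3F_4$. By (10) and (11), the error at level $i+1$ is at most
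$$(0.025\cdot178+33)\nu_*\le44\nu_* .$$
Together with the noise-free bound, this proves part 2.

*Evaluation in one pass.* For any $k\times m$ matrix $H$,
$$H(I-B_u)=H-\frac1{9\alpha\lambda^+}\sum_t(Hz_t)z_t' .$$
This needs one accumulator and $O(km)$ operations per sample.

To multiply $H$ by a filter of level $i+1$, proceed as follows.

1. Keep $H$, and compute $H_1=HF_1F_2$ by two recursive calls.
2. On the middle segment, compute $HF$ and $H_1F$ together.
3. Keep $H_1F$, and use two more recursive calls to obtain
$$H_1F+(HF+H_1-2H_1F)F_3F_4=H\,\mathrm{Maj}(F_1F_2,F,F_3F_4).$$

Each active level of the recursion holds $O(1)$ matrices of size $k\times m$. The number of level-0 segments is $(4^{h+1}-1)/3=O(\log^2(r/\theta))$. This proves part 1. ∎

## Appendix B: Proof of Theorem 3.4

### A. Correctness

We first recall the standard analysis of iterative hard thresholding [25]. Suppose $\delta_{3s}(A)\le1/4$ and the data are $Ax+e$, with $x$ being $s$-sparse. Let $T$ be the union of the supports of $x$ and of two successive iterates $x^i,x^{i+1}$. Let $g$ be the vector before thresholding, restricted to $T$. Since $x^{i+1}$ is a best $s$-sparse approximation of $g$,
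$$\|x^{i+1}-x\|\le2\|g-x\|\le\tfrac12\|x^i-x\|+\sqrt5\,\|e\| .$$
Hence
$$\|x^i-x\|\le2^{-i}\|x\|+5\|e\|. \tag{12}$$

Consider the ideal run on $\mathcal E$, and let $t\in[t_j,t_{j+1})$. We claim that at least two stored checks satisfy the conclusions of Lemma 6.2 and have $\|\Psi-\Pi_i\|\le\varepsilon$ for some $i\in\{j-1,j\}$.

- For $j\ge1$, the three preceding epochs start after $t-4\tau\ge t_{j-1}$. At most one of them has frames on both sides of the change at $t_j$. Lemma 6.4 applies to the others.
- For $j=0$, each stored check either is the initial one or comes from a change-free epoch.

If $t\ge t_j+3\tau$, the two most recent epochs lie in $[t_j,t_{j+1})$, so we can take $i=j$ for both.

We have $\Pi_jS\ell_t=0$. By Lemma 6.1(a),
$$\|\Pi_{j-1}S\ell_t\|\le\|S(I-P_{j-1}P_{j-1}')\ell_t\|\le1.01\,\mathrm{SE}(P_{j-1},P_j)\|\ell_t\| .$$
For each of the two checks, (4) now gives
$$\|\Phi S(\ell_t+v_t)\|\le5\big((\varepsilon+\Delta_t)\|\ell_t\|+\|v_t\|\big).$$
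By (12), the two decoded vectors each have error at most
$$\beta_t=25\big((\varepsilon+\Delta_t)\|\ell_t\|+\|v_t\|\big)+\zeta .$$

In every coordinate, the median lies between the entries of these two vectors. Its error is therefore at most $\sqrt2\,\beta_t$. This is at most the bound in (2), which is below $x_{\min}/2$ by Assumption 3.3. Thresholding thus returns exactly $T_t$ and does not increase the error.

So on $\mathcal E$, step 2 of the ideal run always returns the true support. By induction on $t$, the actual run with the same random choices coincides with the ideal run. This proves (2).

### B. Time and memory

Let $m_0$ be the power of two in $[m,2m)$. Then $\mathcal H_n=\mathcal H_{n/m_0}\otimes\mathcal H_{m_0}$. As in the trimmed transform of [26], we apply $S$ one block of $m_0$ coordinates at a time, using one fast transform and $m$ signed additions per block. We apply $S'$ blockwise in the same way, keeping only the entries that thresholding or the set $T$ requires.

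The signs in $D$ are given by one bit of the values of a random polynomial of degree below $2p$ over the field with $n$ elements. Fast multipoint evaluation produces a block of them in $\tilde O(m)$ time and space. Thus $S$ is stored and applied in $\tilde O(m)$ memory, and each application takes $\tilde O(n)$ time. Each frame needs $\tilde O(1)$ applications of $S$, $S'$, the checks and their transposes.

In SVD mode, a check takes $O(mr)$ memory and $O(mr)$ time to apply. A batch takes $O(m\alpha)$ memory, and its SVD takes $\tilde O(m\alpha^2)$ operations once every $\alpha$ frames. Since $r\le s+r_v$,
$$m\alpha=\tilde O((r+s)r)=\tilde O(r(s+r_v)).$$

In filter mode, $m=\tilde O(r)$ and $k=\tilde O(s+r_v)$. By Theorem 2.2, the checks and their updates cost $\tilde O(km)=\tilde O(r(s+r_v))$ in memory and in time per frame. ∎

## Appendix C: Proof of Theorem 3.5

*The subspaces.* Let $T=\{1,\dots,s\}$. Let the columns of $\hat P_0$ be the normalized indicators of $r$ disjoint sets outside $T$, each of size at least $n/(2r)$.

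Put $\gamma=\Delta/\sqrt n$, and let $\mathcal C$ be a maximal $4\varepsilon$-separated subset of $[-\gamma,\gamma]^s$. Balls of radius $4\varepsilon$ around its points cover the cube. The unit ball in $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$, so
$$\log_2|\mathcal C|\ge s\log_2(\Gamma/9)\ge\tfrac s2\log_2\Gamma\ge3. \tag{13}$$

Let $\Theta\in\mathbb R^{s\times r}$ have independent columns $\Theta_i$, each uniform on $\mathcal C$. Define
$$B=\hat P_0+I_T\Theta,\qquad P_0=B(B'B)^{-1/2}.$$
We have $B'B=I+\Theta'\Theta$ and $\|\Theta\|\le\gamma\sqrt{sr}\le\Delta$. The rows of $B$, and hence those of $P_0$, have squared norm at most $2r/n$. Also $\mathrm{SE}(\hat P_0,P_0)\le\|\Theta\|\le\Delta$.

*The stream.* Let $\ell_t=Bg_t$, where the $g_t$ are independent and uniform on the $2r$ signed coordinate vectors of length $\sqrt r$ in $\mathbb R^r$. Then $a_t=(B'B)^{1/2}g_t$ satisfies Assumption 3.1 with $\lambda^-=1$ and $\lambda^+=2$.

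Only frame $t^*$ has outliers. Its entries on $T$ are overwritten by one fixed constant, large enough for Assumption 3.3. For every value of $\Theta$, all three assumptions hold.

*The information bound.* Let $W$ be the state before time $t^*$, and let $\omega$ be the random string. The frame $y_{t^*}$ is a function of $g_{t^*}$ alone, and $g_{t^*}$ is independent of $(\Theta,W,\omega)$.

If $g_{t^*}$ points along coordinate $i$, the hidden entries are $\pm\sqrt r\,\Theta_i$, with the sign visible in the frame. Since $\|\ell_{t^*}\|\le1.04\sqrt r$, a successful output gives $\Theta_i$ to within $1.04\varepsilon$, which identifies it in $\mathcal C$.

Let $p_i$ be the failure probability given $i$. The average of the $p_i$ is at most $1/3$. Fano's inequality gives $H(\Theta_i\mid W,\omega)\le1+p_i\log_2|\mathcal C|$. The number of bits in $W$ is therefore at least
$$I(\Theta;W\mid\omega)\ge r\log_2|\mathcal C|-\sum_{i=1}^rH(\Theta_i\mid W,\omega)\ge r\Big(\tfrac23\log_2|\mathcal C|-1\Big).$$
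By (13), this is at least $\frac r3\log_2|\mathcal C|\ge\frac16sr\log_2\Gamma$. ∎
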